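# Retuning, Iterated Logarithms, and the Oracle Complexity of Stochastic Contractions with Unknown Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\gamma$-contraction of an infinite-dimensional Hilbert space is observed through an unbiased oracle of variance at most $\sigma^2$, and its fixed point lies within distance $D$ of the starting point. A method that knows $\sigma$ and $D$, but not $\gamma$, must reach distance $\eta/(1-\gamma)$ with probability $2/3$, for all $\gamma$ on one budget. On affine maps $O(\sigma^2/\eta^2+D/\eta)$ evaluations suffice. Shehu conjectured that the affine rate cannot be attained simultaneously for all $\gamma$ on general contractions. We prove this for all methods that adapt their coefficients to the data a bounded number of times, and we determine the loss. Call a *stage* any linear iteration whose coefficients are fixed when it starts, and allow arbitrary computation between stages and at the end. For each fixed $r$ and all $\eta\le D/2$, the complexity with $r$ stages is
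$$\Theta\Big(\frac{\sigma^2}{\eta^2}\log^{(r)}\frac D\eta+\frac D\eta\Big),$$
where $\log^{(r)}$ is the $r$-fold logarithm, truncated below at $1$. The hard maps sort their input and use the oracle noise to detect the method's effective step size. Unrestricted algorithms lose at most a factor $O((\log^*(D/\eta))^2)$; our bounds do not decide whether they lose anything.

## 1 Introduction

Let $T$ be a $\gamma$-contraction of a real Hilbert space, with fixed point $x^*$ and gap $\delta=1-\gamma$. Suppose that $\|x_0-x^*\|\le D$ and that $T$ is evaluated with unbiased noise of variance at most $\sigma^2$. Shehu [18, Theorem 5.5] showed that Picard iteration with geometrically growing batches reaches distance $\varepsilon$ after
$$O\big(\sigma^2\delta^{-2}\varepsilon^{-2}+\delta^{-1}\ln(2D/\varepsilon)\big)\tag{1}$$
evaluations. The batches depend on $\gamma$. For scalar affine maps, [18] obtains the first term without knowing $\gamma$. Remark 5.13 there conjectures that, in infinite dimensions, no single algorithm does the same for all $\gamma$ on general contractions.

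We read this as a question about one method with one budget. Put $\varepsilon=\eta/\delta$ and $\kappa=D/\eta$. Then (1) is $O(\sigma^2/\eta^2+\kappa)$ for every $\gamma$. We ask what it costs to guarantee distance $\eta/\delta$ when only $\eta,\sigma,D$ are given.

### 1.1 Three questions about the unknown modulus

A *stage* is a run of queries, each a fixed vector plus a linear combination of the earlier responses in that run. The vectors and coefficients are chosen when the stage begins (Definition 2.2). The stochastic algorithms of [18] use one stage, and any algorithm with $N$ evaluations uses at most $N$. Let $N_r(\eta)$ be the least budget with which $r$ stages give distance $\eta/\delta$, with probability $2/3$, for all $\gamma$. Write $L_0(\kappa)=\kappa$ and $L_{i+1}(\kappa)=\max\{1,\log_2L_i(\kappa)\}$.

Our main result, Corollary 5.5, is that in infinite dimensions, for all $r\ge1$ and $\kappa\ge2$,
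$$c\Big(\frac{\sigma^2}{\eta^2}L_r(\kappa)+\kappa\Big)\le N_r(\eta)\le C\Big(\frac{\sigma^2}{\eta^2}\big(L_r(\kappa)+r^2\big)+\kappa\Big).\tag{2}$$

**Q1. Can predetermined coefficients attain the affine rate?** No. With $r=1$, the stochastic term is multiplied by $\Theta(\log\kappa)$. Averaging, momentum, recursive anchoring and parallel runs do not help, whatever rule selects the output. The loss needs nonlinearity, since one stage has no loss on affine maps (Proposition 2.4).

**Q2. Can different moduli share samples?** Within one stage, only up to a constant factor. Assign an accuracy $\varepsilon_j\le D/21$ to each of finitely many gaps $\delta_j=2^{-j}$, $j\ge7$. Meeting all these targets requires $\Omega(\sum_j\sigma^2\delta_j^{-2}\varepsilon_j^{-2})$ evaluations (Theorem 4.1). This is the stochastic cost of running (1) separately for each gap.

**Q3. What does retuning buy?** Each additional stage replaces the loss by its logarithm, as long as $L_r(\kappa)\ge r^2$. A budget of $O(\sigma^2/\eta^2)$ requires at least $\log^*\kappa-O(1)$ stages. Conversely, $\log^*\kappa$ stages bring the loss down to $O((\log^*\kappa)^2)$.

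### 1.2 Techniques

A Krasnoselskii–Mann iteration with step size $h$ needs about $1/(h\delta)$ steps to move, and its squared error settles near $\sigma^2h/\delta$. On a budget $N$, the gap $\delta$ therefore calls for $h\approx1/(\delta N)$. On affine maps, averaging removes this constraint.

We construct a map that imposes it on every linear iteration. The noise is confined to a subspace, so the norm of a query's component in that subspace measures the sum of its squared coefficients. This sum plays the role of $h$. When it is too small, a signal moves too slowly along a chain of coordinates. When it is too large, the map moves the signal backwards. Sorting does this without violating the Lipschitz condition. For $r$ stages we connect $r$ chains in series, each tuned to a step size that the corresponding stage neglects.

The upper bound reduces $K$ candidate scales for $\delta$ to $O(\log K)$ in one stage. It estimates a residual, amplifies it, and feeds it back as a perturbation. Amplification makes it cheap to measure the response at all $K$ scales.

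### 1.3 Related work

**Guarantees without the modulus.** Since $\|x-x^*\|\le\|x-Tx\|/\delta$, a method with residual $\eta$ solves our problem. The one-stage algorithm RAIN of Chen and Luo [8] gives the stochastic term $\sigma^2\eta^{-2}\log^3\kappa$. Yoon and Loizou [20] obtain $\log^2\kappa$ under further assumptions on the sample maps. Diakonikolas [10] gives high-probability residual bounds in Banach spaces. For strongly convex minimization with bounded stochastic gradients, Carmon and Hinder [6] adapt to the curvature by bisection, at the cost of doubly logarithmic factors. The affine benchmark is Polyak–Juditsky averaging [17].

**Lower bounds.** Arjevani and Shamir [3] showed that predetermined coefficients prevent acceleration under unknown strong convexity. Their obstruction appears on noiseless quadratics, whereas ours needs both noise and nonlinearity. Carmon and Hinder [7] bound the price of an unknown distance or Lipschitz constant. The logarithmic lower bound of Foster et al. [11] concerns the gradient norm, and (2) with $r=2$ shows that it does not extend to our criterion. We know of no earlier unbounded lower bound on the price of an unknown contraction modulus for this class of methods. Iterated-logarithm tradeoffs between rounds and samples are known in pure exploration [1, 16].

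**Borrowed tools.** Chains of hidden coordinates go back to Nemirovski and Yudin [14]; see [5, 15] for fixed-point versions. Thresholds that neutralize randomized queries appear in [19]. Lemma 5.1 is the geometric batching of [18] applied to a resolvent. Proximal steps with doubling regularization are used in [2, 8, 9]. The new ingredients are the sorting chain, its cascade, and the amplified test of Lemma 5.3.

**Notation.** The letters $c,C$ denote positive absolute constants. We write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, and $\log^*\kappa$ is the least $r$ with $L_r(\kappa)=1$.

**Outline.** Section 2 defines the model. Section 3 builds the hard maps, and Section 4 proves the lower bounds. Section 5 proves the upper bound. Section 6 discusses the scope.

## 2 Setting, stages, and the affine benchmark

Throughout, $\mathcal H$ is a real, separable, infinite-dimensional Hilbert space, $x_0=0$, $\sigma>0$ and $\kappa=D/\eta\ge2$.

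**Definition 2.1 (Instances and accuracy).** For $\gamma\in[0,1)$, let $\mathcal C_\gamma$ be the class of $\gamma$-Lipschitz maps $T:\mathcal H\to\mathcal H$ with $\|x^*\|\le D$. An oracle answers a query $x$ with $\widehat T(x)=Tx+\xi$. Conditionally on the past, $\xi$ has mean zero and second moment at most $\sigma^2$. A method is *$\eta$-uniform* if
$$\mathbb P\big(\|\hat x-x^*\|\le\eta/(1-\gamma)\big)\ge2/3$$
for every $\gamma$, every $T\in\mathcal C_\gamma$ and every such oracle.

**Definition 2.2 (Methods with $r$ stages).** At the start of each of its $r$ stages, the method chooses a length $n\ge0$, *offsets* $v_1,\dots,v_n\in\mathcal H$, and real coefficients $P_{ts}$, $s<t$. These are arbitrary measurable functions of a random seed and of all previous responses. It then runs
$$x_t=v_t+\sum_{s<t}P_{ts}y_s,\qquad y_t=\widehat T(x_t),\qquad t=1,\dots,n.\tag{3}$$
The output $\hat x$ is any measurable function of the seed and all responses. The method has *budget* $N$ if it never makes more than $N$ queries in total. Thus $N_r(\eta)$ is the least budget of an $\eta$-uniform method with $r$ stages.

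**Remark 2.3 (What one stage contains).** The coefficients have no sign or size constraints. One stage therefore covers all predetermined anchor, step-size and batch schedules, extragradient steps, scheduled restarts, and any number of parallel runs. A final median or validation rule is part of the output map. One stage includes the deterministic-coefficient discipline of [18, Remark 2.3].

**Proposition 2.4 (Affine benchmark).** *On affine maps, one stage achieves the guarantee of Definition 2.1 with budget $O(\sigma^2/\eta^2+\kappa)$.*

*Proof.* This is the standard averaging argument [17]. Let $A$ be the linear part of $T$. Put $x_{k+1}=\widehat T(x_k)$ and $\bar x=N^{-1}\sum_{k=1}^Nx_k$. Then
$$N(I-A)(\bar x-x^*)=-A(I-A^N)x^*+\sum_{k=0}^{N-1}(I-A^{N-k})\xi_k .$$
Hence $\delta^2\|\bar x-x^*\|_2^2\le4D^2/N^2+4\sigma^2/N$. Apply Markov's inequality. ∎

## 3 The hard instances: sorting chains controlled by noise

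### 3.1 Blocks and cascades

Fix a subspace $Z\subset\mathcal H$ of finite dimension $d$, with orthogonal projection $\Pi_Z$. The noise will be independent $\mathcal N(0,\frac{\sigma^2}{d}I_Z)$ vectors.

A *block* has a length $m\ge16$, an amplitude $a>0$, and orthonormal directions $u_1,\dots,u_m\perp Z$. Its *outlet* is $u_m$. Put
$$\gamma_m=1-\frac1{8m},\qquad \chi(t)=\min\Big\{a,\Big(t-\frac a{8m}\Big)_+\Big\}.$$
Given $x\in\mathcal H$ and a real *source value* $b$, let $\rho=\|\Pi_Zx\|$. Form the *input list* $p$ and the *gate list* $g$, both in $[0,a]^m$:
$$p=\big(\chi(b),\chi(\langle x,u_1\rangle),\dots,\chi(\langle x,u_{m-1}\rangle)\big),\qquad g_k=a\min\Big\{1,\Big(k-2\ln\frac{\rho}{4a}\Big)_+\Big\}.$$
We set $g_k=a$ when $\rho=0$. Let $q_1\ge\dots\ge q_m$ be the $m$ smallest of these $2m$ numbers. The block outputs
$$\gamma_m\Big(\sum_{k<m}q_ku_k+\big(q_m-\tfrac a4\big)_+u_m\Big).\tag{4}$$
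When $\rho\le4a$, all gates equal $a$, and the block shifts a decreasing profile forward by one coordinate. Each gate that falls to zero shifts the profile back by one coordinate.

A *cascade* consists of finitely many mutually orthogonal blocks with parameters $(m_i,a_i)$ and outlets $o_i$, where
$$m_{i+1}\ge m_i,\qquad a_{i+1}\le a_i/4.\tag{5}$$
The first source value is the constant $2a_1$. The source value of block $i+1$ is $\langle x,o_i\rangle$. The map $Tx$ is the sum of the block outputs.

**Lemma 3.1 (Modulus and fixed point).** *A cascade whose last block has length $m$ is a $\gamma_m$-contraction. Its fixed point lies in the span of its blocks. The component in block $i$ depends only on that block, and has squared norm between $m_ia_i^2/5$ and $m_ia_i^2$.*

*Proof.* Each coordinate of $x$ enters at most one input list, and only once. So the concatenated input lists are a $1$-Lipschitz function of $x-\Pi_Zx$.

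As a function of $\rho$, the gate list of block $i$ is constant on $[0,4a_i]$. Beyond that point at most one entry moves at a time, at speed $2a_i/\rho$. By (5), the concatenated gate lists have squared speed at most
$$\sum_{i:\,4a_i<\rho}\frac{4a_i^2}{\rho^2}\le\frac14\sum_{j\ge0}16^{-j}<1 .$$
All the lists together are therefore a $1$-Lipschitz function of $x$. Sorting is nonexpansive in the Euclidean norm, by the rearrangement inequality [12]. Deleting entries and thresholding are also nonexpansive. This proves the first claim.

For the fixed point, consider one block and define $q_1=a$ and $q_{k+1}=\gamma_mq_k-a/(8m)$. This sequence decreases by at most $a/(4m)$ per step, so $q_m\ge3a/4$. Give $x$ the component (4) in this block, do the same in every block, and set all other components to zero. The coordinates in block $i$ lie in $[0.49a_i,a_i]$. By (5), each source value satisfies $\chi(b)=a$. Hence $p=(q_1,\dots,q_m)$ in each block, all gates equal $a$, and $Tx=x$. ∎

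### 3.2 A block stalls unless the step sizes match it

For a stage (3) and $\tau>0$, define
$$h_t=\sum_{s<t}P_{ts}^2,\qquad W(\tau)=\sum_t\min\{h_t,\tau^2/h_t\},$$
where terms with $h_t=0$ are zero. Thus $W(\tau)/\tau$ is a weighted count of the queries with $h_t$ near $\tau$. Summing two geometric series gives
$$\sum_{j\in\mathbb Z}\min\{h/2^j,\,2^j/h\}\le3\qquad(h>0),\tag{6}$$
so each query has bounded total weight over all dyadic scales.

**Lemma 3.2 (Stalling lemma).** *Consider a block $(m,a)$ of a cascade and a stage with at most $N$ queries. Put $\tau=200a^2/\sigma^2$. Suppose that*

1. *$|\langle v_t,u_k\rangle|\le a/(8m)$ for all $t$ and $k$;*
2. *$\|\Pi_Zx_t\|^2\ge\sigma^2h_t/4$ for all $t$;*
3. *$W(\tau)\le m/15$ and $N\tau\le m^2$.*

*Then every response in the stage is orthogonal to the outlet of the block, whatever the source values are.*

*Proof.* Let $p_t,q_t$ be the lists at query $t$. Put $M_t=\sum_ke^kq_{t,k}$ and $S_t=\sum_{s\le t}M_s^2$. Let $n_t$ be the number of zero gates, and let $p_t^\downarrow$ be the decreasing rearrangement of $p_t$, extended by zeros.

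*Step 1: the effect of the gates.* Suppose $q_{t,k}>0$. At least $m+k$ of the $2m$ numbers are at least $q_{t,k}$, and at most $m-n_t$ of these are gates. Hence $q_{t,k}\le p^\downarrow_{t,k+n_t}$. The decreasing arrangement minimizes a sum with increasing weights, so
$$M_t\le e^{-n_t}\sum_ke^kp^\downarrow_{t,k}\le e^{-n_t}\sum_ke^kp_{t,k}.\tag{7}$$
If $n_t=m$, then $M_t=0$. Otherwise $n_t+1>2\ln(\rho_t/4a)$, where $\rho_t=\|\Pi_Zx_t\|$. Hypothesis 2 and $64e<200$ then give
$$e^{-n_t}\le\min\{1,16ea^2/\rho_t^2\}\le\min\{1,\tau/h_t\}.\tag{8}$$

*Step 2: the effect of the coefficients.* The noise lies in $Z$, so $\langle y_s,u_k\rangle=\gamma_mq_{s,k}$ for $k<m$. By hypothesis 1, the threshold in $\chi$ absorbs the offset. Thus $p_{t,k+1}\le\sum_{s<t}|P_{ts}|q_{s,k}$, while $p_{t,1}\le a$. By Cauchy–Schwarz,
$$\sum_ke^kp_{t,k}\le ea+e\sum_{s<t}|P_{ts}|M_s\le ea+e\sqrt{h_tS_{t-1}}.\tag{9}$$

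*Step 3: growth.* Put $w_t=\min\{h_t,\tau^2/h_t\}\le\tau$. Since $2e^2<15$, (7)–(9) give
$$M_t^2\le15a^2+15w_tS_{t-1}.$$
Therefore $S_t\le(1+15w_t)S_{t-1}+15a^2$, and so $S_t\le15Na^2e^{15W(\tau)}\le15Na^2e^m$. Substituting back,
$$M_t^2\le15a^2(1+15N\tau e^m)\le240m^2e^ma^2 .$$
For $m\ge16$ this gives $q_{t,m}^2\le240m^2e^{-m}a^2\le a^2/16$. The outlet term in (4) vanishes. ∎

### 3.3 Coupling the runs

We compare runs of one method on different maps by using the same seed and the same noise vectors, indexed by stage and by position within the stage. In the applications, the maps depend on the law of a run but never on its realization.

**Lemma 3.3 (Noise, fresh directions, and invisible blocks).** *Fix a method with budget $N$, and let $\zeta,\nu>0$.*

*(i) If $Ne^{-d/5}\le\zeta$, then in the run on any cascade, hypothesis 2 of Lemma 3.2 holds in a given stage with probability at least $1-\zeta$.*

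*(ii) Given at most $N$ random vectors, a finite-dimensional subspace $V$ and an integer $m$, there are deterministic orthonormal $u_1,\dots,u_m\perp V$ with the following property. With probability at least $1-\zeta$, all their inner products with those vectors are at most $\nu$ in absolute value.*

*(iii) Let a cascade $T'$ be obtained by appending a block $(m,a)$ to a cascade $T$ with last outlet $o$. Suppose that, in the first $i$ stages of the run on $T$, all responses are orthogonal to $o$. Suppose also that all offsets in those stages have inner products at most $a/(8m)$ with $o$ and with each new direction. Then the runs on $T$ and $T'$ coincide during these stages.*

*Proof.* (i) Cascades take values in $Z^\perp$. Conditionally on the start of the stage, $\Pi_Zx_t$ is therefore Gaussian with covariance $\beta I_Z$, where $\beta=\sigma^2h_t/d$. If $\beta>0$, then $\mathbb E\exp(-\|\Pi_Zx_t\|^2/2\beta)\le2^{-d/2}$, whatever the mean. Markov's inequality bounds the failure probability at query $t$ by $e^{d/8}2^{-d/2}\le e^{-d/5}$. Take a union bound.

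(ii) Take an infinite orthonormal sequence in $V^\perp$. By Bessel's inequality, its inner products with each random vector tend to zero almost surely. Choose $m$ sufficiently late terms.

(iii) Argue by induction over the queries. The earlier responses are orthogonal to $o$ and to the new directions, so the query has the same components there as its offset. The input list of the new block is then zero. Hence $q=0$ and $T'x_t=Tx_t$. ∎

We will use the following observation repeatedly. If two coupled runs have the same output with probability greater than $2/3$, and each is $\varepsilon$-accurate with probability at least $2/3$, then the two fixed points are within $2\varepsilon$ of each other.

## 4 Lower bounds: one stage and many stages

### 4.1 One stage: the costs of different moduli add

**Theorem 4.1 (Sum rule).** *Let $J$ be a finite set of integers $j\ge7$, let $\delta_j=2^{-j}$, and let $0<\varepsilon_j\le D/21$. Suppose that, for each $j\in J$, the same one-stage method with budget $N$ reaches distance $\varepsilon_j$ with probability at least $2/3$ on all of $\mathcal C_{1-\delta_j}$, for every oracle. Then*
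$$N\ge c\sum_{j\in J}\frac{\sigma^2}{\delta_j^2\varepsilon_j^2}.$$

*Proof.* Put $m_j=1/(8\delta_j)$, $a_j^2=400\varepsilon_j^2/m_j$ and $\tau_j=200a_j^2/\sigma^2$. The quantity $B_j=m_j/\tau_j$ is a fixed multiple of the $j$th summand, so it suffices to bound $\sum_jB_j$. Indices with $N\tau_j>m_j^2$ have $B_j<N/m_j$ and contribute at most $N/8$ in total. Discard them.

For a remaining index, compare the cascade with the single block $(m_j,a_j)$ and its extension by a block $(m_j,a_j/4)$. By Lemma 3.1, their fixed points have squared norms at most $425\varepsilon_j^2\le D^2$ and are at least $\sqrt5\,\varepsilon_j$ apart. Both maps lie in $\mathcal C_{1-\delta_j}$.

Choose $Z$ and the directions by Lemma 3.3(i),(ii). By Lemmas 3.2 and 3.3(iii), the runs coincide on the event $\{W(\tau_j)\le m_j/15\}$, except with arbitrarily small probability. With one stage, the law of $W$ does not depend on the instance. This event must therefore have probability at most $2/3$, and so
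$$B_j\le45\,\mathbb E\,W(\tau_j)/\tau_j .$$

Group the indices by $\lfloor\log_2\tau_j\rfloor$, and represent each group by its largest index. The $m_j$ are distinct powers of two, so each group's sum is at most four times its representative's $B_j$. By (6), the sum of $W(\tau_j)/\tau_j$ over representatives is at most $6N$. The remaining indices thus contribute at most $1080N$. ∎

If all $\varepsilon_j$ are equal, the sum is comparable to its largest term. If $\varepsilon_j=\eta/\delta_j$, all terms are equal, and the admissible indices number $\log_2\kappa-O(1)$.

### 4.2 Many stages: the iterated logarithm

**Theorem 4.2 (Lower bound for $r$ stages).** *Let $r,Q\ge1$ be integers with $L_r(\kappa)\ge2^{33}Q$. Then $N_r(\eta)>Q\sigma^2/\eta^2$. This holds even if the noise is required to be additive and Gaussian.*

*Proof.* Suppose that an $\eta$-uniform method has $r$ stages and budget $N\le Q\sigma^2/\eta^2$.

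*Step 1: parameters.* Starting from $A_r=2^{15}$, define backwards
$$k_i=2^{17+r-i}QA_i\quad(1\le i\le r),\qquad A_{i-1}=2^{k_i+4}A_i\quad(2\le i\le r).$$
Then $2k_r=2^{33}Q$ and $2k_{i-1}=2^{k_i+6}k_i\le2^{2k_i}$. By downward induction, $L_i(\kappa)\ge2k_i$. In particular $\kappa\ge4^{k_1}$.

Set $m_0=k_1$. Block $i\le r$ will have parameters
$$m_i\in\{2^jm_{i-1}:1\le j\le k_i\},\qquad a_i^2=A_im_i\eta^2.\tag{10}$$
Block $r+1$ will have parameters $(m_r,a_r/4)$. Every such choice satisfies (5), because $A_im_i\le A_{i-1}m_{i-1}/16$ for $2\le i\le r$. Also $2m_r\le A_rm_r\le A_1m_1$. By Lemma 3.1, all the resulting fixed points satisfy
$$\|x^*\|\le\sqrt{2m_r}\,a_1\le A_1m_1\eta\le k_1^22^{k_1}\eta\le4^{k_1}\eta\le D .$$

Let $\nu>0$ be the least value of $a/(8m)$ over the finitely many possible block parameters. Put $\zeta=1/(100(r+1))$, and fix $Z$ with $Ne^{-d/5}\le\zeta$.

*Step 2: one block for each stage.* We construct cascades $T_i$ with $i$ blocks, starting from $T_0=0$. Let $E_i$ be the event that, during the first $i$ stages of the run on $T_i$,

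- every response is orthogonal to $o_i$, and
- every offset $v$ satisfies $|\langle v,o_i\rangle|\le\nu$.

Let $E_0$ be the sure event. We claim that block $i$ can be chosen so that
$$\mathbb P(E_i)\ge\mathbb P(E_{i-1})-2^{i-r}/8-2\zeta.\tag{11}$$

Let $W$ be computed from stage $i$ of the run on $T_{i-1}$. A candidate length $m$ in (10) has $\tau_m=200A_im\eta^2/\sigma^2$. These values form a geometric progression of ratio $2$, so (6) gives
$$\sum_m\frac{W(\tau_m)}m\le3N\cdot\frac{200A_i\eta^2}{\sigma^2}\le600QA_i .$$
Choose the candidate $m_i$ whose summand has the least expectation. By Markov's inequality,
$$\mathbb P\big(W(\tau_{m_i})>m_i/15\big)\le9000QA_i/k_i\le2^{i-r}/8 .$$
Moreover $N\tau_{m_i}\le200QA_im_i\le k_im_i\le m_i^2$. Choose the directions of the block orthogonal to $Z$ and to the earlier blocks, by applying Lemma 3.3(ii) to the offsets of the run on $T_{i-1}$. This defines $T_i$.

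Now intersect $E_{i-1}$ with three events: the event $W(\tau_{m_i})\le m_i/15$, the event of Lemma 3.3(ii), and the event of Lemma 3.3(i) for stage $i$ of the run on $T_i$. On this intersection, Lemma 3.3(iii) shows that the runs on $T_{i-1}$ and $T_i$ coincide before stage $i$. (For $i=1$ there is nothing to show.) Their earlier responses are thus orthogonal to $o_i$, and they choose the same offsets and coefficients for stage $i$. Lemma 3.2 now applies to block $i$ in that stage. Hence $E_i$ holds, which proves (11).

*Step 3: the last block is never seen.* Append block $r+1$, choosing its directions by Lemma 3.3(ii) for the offsets of the run on $T_r$. By (11) and Lemma 3.3(iii), the runs on $T_r$ and $T_{r+1}$ have the same output with probability at least
$$1-\tfrac14-(2r+1)\zeta>\tfrac23 .$$
Both maps belong to $\mathcal C_{1-1/(8m_r)}$, so their fixed points must be within $16m_r\eta$. But by Lemma 3.1 their squared distance is at least
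$$m_ra_r^2/80=2^{15}m_r^2\eta^2/80>256m_r^2\eta^2 .$$
This is a contradiction. ∎

### 4.3 Two bounds for all algorithms

The next two bounds use standard arguments. We include them in the form needed for (2).

**Proposition 4.3 (Statistical and deterministic terms).** *Every $\eta$-uniform method has budget $N\ge\max\{\sigma^2/(36\eta^2),\,\kappa/64\}$.*

*Proof.* Take the constant maps $\pm2\eta u$, with $u$ a unit vector and $\mathcal N(0,\sigma^2)$ noise along $u$. The two transcripts must have total variation distance at least $1/3$. Their Kullback–Leibler divergence is at most $8N\eta^2/\sigma^2$. Pinsker's inequality gives the first bound, and in particular $N\ge1$.

For the second bound, use exact evaluations. Put $n=2N$, $\gamma=1-1/(8n)$, $a=D/\sqrt n$ and $\nu=a/(8n)$. Define $G_0=0$ and
$$G_jx=\gamma\Big(au_1+\sum_{k<j}(\langle x,u_k\rangle-\nu)_+u_{k+1}\Big),\qquad1\le j\le n.$$
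Choose the orthonormal $u_j$ successively, applying Lemma 3.3(ii) with $\zeta=1/(4n)$ to the queries of the run on $G_{j-1}$. With probability at least $3/4$, all $n$ resulting events hold.

In that case, suppose that the runs on $G_{j-1}$ and $G_j$ share their first $j-1$ responses. They then share their first $j$ queries, and $G_j=G_{j+1}$ at these queries. So the runs on $G_j$ and $G_{j+1}$ share their first $j$ responses. By induction, the runs on $G_N,\dots,G_n$ coincide entirely.

The fixed point of $G_j$ consists of the first $j$ terms of the sequence $z_1=\gamma a$, $z_{k+1}=\gamma(z_k-\nu)$. These terms lie in $[3a/4,a]$. Thus $G_N,G_n\in\mathcal C_\gamma$, and their fixed points are more than $D/2$ apart. Therefore $D/2\le16n\eta=32N\eta$. ∎

## 5 The upper bound: one logarithm per stage

Fix $T\in\mathcal C_\gamma$. The operator $F=I-T$ is $\delta$-strongly monotone. For $\mu>0$, let $J_\mu u$ be the fixed point of $x\mapsto(\mu u+Tx)/(1+\mu)$, and put
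$$F_\mu u=\mu(u-J_\mu u)=F(J_\mu u).$$
We use two standard resolvent facts [4, Chapter 23]: $F_\mu$ is $\mu$-Lipschitz, and $\|F_\mu u\|\le\|Fu\|$. The first gives $\|u-J_\mu u\|\le\|u-x^*\|$. Strong monotonicity, applied to $J_\mu u$ and $x^*$, gives the first inequality below, and the second follows from it by Cauchy–Schwarz:
$$\|J_\mu u-x^*\|\le\frac\mu{\mu+\delta}\|u-x^*\|,\qquad\langle F_\mu u,u-x^*\rangle\ge\frac{\mu\delta}{\mu+\delta}\|u-x^*\|^2.\tag{12}$$

### 5.1 Anchored sweeps

**Lemma 5.1 (Resolvents by geometric batching).** *Let $0<\mu\le2$ and $0<\alpha\le\mu\Delta$. There is a linear iteration, with coefficients depending only on $(\mu,\alpha,\Delta,\sigma)$, that uses at most*
$$2\sigma^2/\alpha^2+2\mu^{-1}\ln(6\mu\Delta/\alpha)$$
*evaluations and has the following property. From any random anchor $u$, determined by the past, with $\|u-x^*\|_2\le\Delta$, it returns $\tilde u$ with $\|\tilde u-J_\mu u\|_2\le\alpha/\mu$.*

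We call $\alpha$ the *tolerance*.

*Proof.* Put $q=1/(1+\mu)$, $n=\lceil\ln(2\mu\Delta/\alpha)/\ln(1+\mu)\rceil$ and $b_k=\lceil2\sigma^2\mu q^{n-k}/\alpha^2\rceil$. Starting at $u$, perform the $n$ steps $x_{k+1}=(1-q)u+q\bar y_k$, where $\bar y_k$ averages $b_k$ evaluations at $x_k$. By conditional unbiasedness,
$$\|x_{k+1}-J_\mu u\|_2^2\le q^2\|x_k-J_\mu u\|_2^2+q^2\sigma^2/b_k.$$
Since $\sum_{i\ge1}q^i=1/\mu$, the final mean squared error is at most $q^{2n}\Delta^2+\alpha^2/(2\mu^2)\le\alpha^2/\mu^2$. The cost is at most $2\sigma^2/\alpha^2+n$. To bound $n$, use $\ln(1+\mu)\ge\mu/2$ and $1\le2/\mu$. ∎

Put $\omega=\eta/54$. A *state* is a triple $(z,R,\lambda)$ with $z\in\mathcal H$, $0<R\le D$, $0<\lambda\le1$ and $\lambda R\ge\omega$. It is *valid* if $\|z-x^*\|\le R$ and $\delta\le\lambda$. Its *width* is
$$K=\max\{1,\lceil\log_2(\lambda R/\omega)\rceil\}.$$

A *sweep* from this state with tolerance $\alpha\le\lambda R$ is defined as follows. Put $\mu_j=2^j\alpha/R$, and let $k\ge1$ be least with $\mu_k\ge\lambda$. Then $\mu_k\le2\lambda$, and $k\le K$ if $\alpha\ge\omega$. Set $z_0=z$. For $j=1,\dots,k$, let $z_j$ approximate $J_{\mu_j}z_{j-1}$ by Lemma 5.1, with tolerance $\alpha$ and $\Delta=2R$.

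**Lemma 5.2 (Sweep).** *A sweep costs at most $2k\sigma^2/\alpha^2+CR/\alpha$ evaluations. If the state is valid, then*
$$\|z_k-x^*\|_2\le\min\{2R,\,18\alpha/\delta\},\qquad\|F_{\mu_k}z_k\|_2\le(2k+1)\alpha .$$

*Proof.* The cost follows from $\sum_j2^{-j}\ln(12\cdot2^j)<\infty$. Put $e_j=\|z_j-x^*\|_2$. By (12),
$$e_j\le\frac{\mu_j}{\mu_j+\delta}e_{j-1}+\frac\alpha{\mu_j}.$$
Since $\alpha/\mu_j=2^{-j}R$, induction gives $e_j\le(2-2^{-j})R$. This also justifies the choice of $\Delta$.

Let $l$ be the largest index in $\{1,\dots,k\}$ with $\mu_l\le\delta/3$, or $0$ if there is none. Because $\mu_k\ge\delta$, we have $\mu_l>\delta/6$. For $1\le j\le l$ the contraction factor above is at most $1/4$, so $e_l\le2\alpha/\mu_l$ by induction. The later errors add at most $\alpha/\mu_l$. Hence $e_k\le18\alpha/\delta$.

For the residual, put $p_j=J_{\mu_j}z_{j-1}$. Then $\|Fp_1\|\le\mu_1R=2\alpha$, and
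$$\|Fp_{j+1}\|_2=\|F_{\mu_{j+1}}z_j\|_2\le\|Fp_j\|_2+\mu_{j+1}\|z_j-p_j\|_2\le\|Fp_j\|_2+2\alpha .$$
In the same way, $\|F_{\mu_k}z_k\|_2\le\|Fp_k\|_2+\alpha$. ∎

### 5.2 Narrowing the range of scales

**Lemma 5.3 (Amplified residual test).** *Let $(z,R,\lambda)$ have width $K\ge100r^2$. One stage, with at most $C(r\sigma^2/\omega^2+D/(r\omega))$ evaluations, produces a state $(z',R',\lambda')$ of width at most $8+8\log_2K$. If the old state is valid, then with probability at least $1-1/(6r)$ either the new state is valid or $\|z'-x^*\|\le4\omega/\delta$.*

*Proof. Step 1: the stage.* Perform the following three computations.

(a) Run a sweep with tolerance $K\omega$. Keep its notation $\mu_0,\dots,\mu_k$, and put $\bar z=z_k$ and $g=F_{\mu_k}\bar z$.

(b) Approximate $J_{\mu_k}\bar z$ by $\tilde z$, with tolerance $\omega/(3\sqrt r)$ and $\Delta=2R$. Put $\hat g=\mu_k(\bar z-\tilde z)$.

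(c) For $j=1,\dots,k$, approximate
$$w_j=J_{\mu_j}\big(\bar z-6K^2\hat g/\mu_j\big)$$
by $\tilde w_j$, with tolerance $K\omega$ and $\Delta=2R+18K^4\omega/\mu_j$.

All coefficients are determined by the old state, so this is one stage. In Lemma 5.1, every logarithm at index $j$ is $O(j+\ln K)$, and $\mu_j^{-1}=2^{-j}R/(K\omega)$. The cost is therefore at most
$$22r\frac{\sigma^2}{\omega^2}+C\frac R\omega\cdot\frac{\ln K}K .$$
This has the required size because $(\ln K)/K\le1/r$.

*Step 2: the new state.* Say that an index $j\ge1$ *passes* if $\mu_j\|\tilde w_j-\bar z\|\le2K^2\omega$. Let $l$ be the largest passing index, or $0$ if none passes. Put
$$\lambda'=\min\{\lambda,16K^3\mu_l\},\qquad R'=\min\{R,6K^5\omega/\mu_l\}.$$
Set $z'=\bar z$ if $R'<R$, and $z'=z$ otherwise. Since $K\omega/R\le\mu_l\le2\lambda$, we have $\omega\le\lambda'R'\le96K^8\omega$. This gives the bound on the width.

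*Step 3: a likely event.* Suppose that the old state is valid. Lemma 5.2 gives $\|\hat g\|_2\le(2K+1)K\omega+\omega\le3K^2\omega$, so all the values of $\Delta$ above are legitimate. Write $\rho=\|\bar z-x^*\|$. By Markov's inequality, the bounds
$$\|\hat g-g\|\le\omega,\qquad\|\hat g\|\le K^3\omega,\qquad\delta\rho\le K^2\omega,\qquad\max_j\mu_j\|\tilde w_j-w_j\|\le K^2\omega$$
all hold, except with probability at most
$$\frac1{9r}+\frac9{K^2}+\frac{324}{K^2}+\frac1K\le\frac1{6r}.$$
Assume these bounds, and put $\ell_j=\|w_j-\bar z\|$.

*Step 4: a failing index bounds the gap.* If $j$ fails, then $\mu_j\ell_j>K^2\omega$. On the other hand, (12) gives
$$\ell_j\le\rho+\|w_j-x^*\|\le2\rho+6K^2\|\hat g\|/\delta\le8K^5\omega/\delta .$$
Thus $\delta\le8K^3\mu_j$. If $l<k$, apply this to $j=l+1$. If $l=k$, then $\lambda'=\lambda$. In both cases $\delta\le\lambda'$.

*Step 5: a passing index bounds the distance.* If $R'=R$, the new state is now valid. Otherwise $l\ge1$, the index $l$ passes, and $z'=\bar z$. We may assume $\delta\rho\ge4\omega$, since otherwise the second alternative of the lemma holds. As $\mu_k\ge\delta$, (12) gives
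$$\langle\hat g,\bar z-x^*\rangle\ge\delta\rho^2/2-\omega\rho\ge\omega\rho .$$
By the definition of $w_l$, we have $Fw_l=\mu_l(\bar z-w_l)-6K^2\hat g$. Also $\langle\bar z-w_l,w_l-x^*\rangle\le\ell_l\rho$. Monotonicity therefore yields
$$0\le\langle Fw_l,w_l-x^*\rangle\le\mu_l\ell_l\rho-6K^2\big(\omega\rho-K^3\omega\ell_l\big).$$
Because $l$ passes, $\mu_l\ell_l\le3K^2\omega$. It follows that $\rho\le2K^3\ell_l\le6K^5\omega/\mu_l=R'$, so the new state is valid. ∎

### 5.3 The complexity with $r$ stages

**Theorem 5.4 (Upper bound).** *For every $r\ge1$,*
$$N_r(\eta)\le C\big(\sigma^2\eta^{-2}(L_r(\kappa)+r^2)+\kappa\big).$$

*Proof.* Start from the valid state $(0,D,1)$. Apply Lemma 5.3 until it has been used $r-1$ times or the width is below $100r^2$. From the last state, run a sweep with tolerance $\omega$. Finally, project its result successively onto the closed balls $B(z,R)$ of all the states, from the last to the first. The projections need no evaluations.

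*Cost.* Let $K_i$ be the width of the $i$th state. Then $K_1\le64L_1(\kappa)$. If $K_i\le64L_i(\kappa)$, then
$$K_{i+1}\le56+8\log_2L_i(\kappa)\le64L_{i+1}(\kappa).$$
The last width is thus at most $\max\{64L_r(\kappa),100r^2\}$. Adding the costs in Lemmas 5.2 and 5.3 gives the stated budget on every run.

*Accuracy.* With probability at least $5/6$, every use of Lemma 5.3 from a valid state has the stated outcome. If the last state is valid, Lemma 5.2 shows that the final sweep has error at most $54\omega/\delta=\eta/\delta$, except with probability $1/9$. The total exceptional probability is below $1/3$. Exclude these events.

If all states are valid, every ball contains $x^*$, and the projections cannot increase the error. Otherwise, let $(z,R,\lambda)$ be the first invalid state. Step 4 of Lemma 5.3 gives $\delta\le\lambda$, so $R<\|z-x^*\|\le4\omega/\delta$. After projection onto this state's ball, the error is at most $8\omega/\delta$. The remaining projections are onto balls that contain $x^*$. ∎

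The algorithm uses only *upper* bounds on $\delta$, and it never certifies a distance. It is therefore consistent with the impossibility of certifying a lower bound on $\delta$ [18, Theorem 5.19].

**Corollary 5.5 (The price of an unknown modulus).** *In the setting of Section 2, the bounds (2) hold for all $r\ge1$. In particular, for each fixed $r$,*
$$N_r(\eta)=\Theta\big(\sigma^2\eta^{-2}L_r(\kappa)+\kappa\big),$$
*and the constants are absolute whenever $r^2\le L_r(\kappa)$.*

*Proof.* The upper bound is Theorem 5.4. If $L_r(\kappa)\ge2^{33}$, apply Theorem 4.2 with $Q=\lfloor2^{-33}L_r(\kappa)\rfloor$. Proposition 4.3 supplies the stochastic term in the remaining case, and the term $\kappa$ in both cases. ∎

## 6 Discussion and future research

**(i) How far the known-modulus theorem extends.** In the noise-dominated regime $\sigma^2\ge D\eta$, removing $\gamma$ from (1) multiplies the cost by $\Theta(\log\kappa)$ if the coefficients remain predetermined. One retuning lowers the factor to $\Theta(\log\log\kappa)$, and no fixed number of retunings makes it bounded. Affine and nonlinear contractions have the same stochastic cost when $\gamma$ is known, but they separate here.

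**(ii) Unboundedly many stages.** We have not proved the conjecture of [18] for unrestricted algorithms. For them, our bounds place the loss between a constant and $(\log^*\kappa)^2$. The term $r^2$ arises because every narrowing stage estimates a new residual at full precision.

**(iii) Smaller instance classes.** The dimension of the hard maps grows with $\kappa$ and $N$, and the maps are not constructed as gradient steps. We make no claim about fixed dimension or about smooth strongly convex minimization. It would be interesting to know whether predetermined stochastic gradient methods also satisfy the sum rule of Theorem 4.1, given the logarithmic factors known for step-size schedules [13].

## References

1. A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. COLT, 2017.
2. Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.
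3. Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.
4. H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
5. M. Bravo, J. P. Contreras. Stochastic Halpern iteration in normed spaces and applications to reinforcement learning. *Mathematical Programming*, 2026.
6. Y. Carmon, O. Hinder. Making SGD parameter-free. COLT, 2022.
7. Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.
8. L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR* 25(387), 2024.
9. D. Davis, D. Drusvyatskiy, L. Xiao, J. Zhang. From low probability to high confidence in stochastic convex optimization. *JMLR* 22, 2021.
10. J. Diakonikolas. Solving stochastic fixed-point equations with high probability. arXiv:2607.09097, 2026.
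11. D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.
12. G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.
13. R. Ge, S. M. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. NeurIPS, 2019.
14. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
15. J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.
16. Y. Peng, Q. Yang. Feedback rounds and query costs in sparse product pure exploration. arXiv:2611.33245, 2026.
17. B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.
18. Y. Shehu. Adaptivity, anchoring, and the exact oracle complexity of stochastic fixed-point iterations. arXiv:2610.00295, 2026.
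19. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
20. T. Yoon, N. Loizou. Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033, 2026.
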